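\documentclass[twoside,11pt]{article}
\usepackage{jmlr2e}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bdel}{\boldsymbol{\delta}}
\ShortHeadings{Margin Bounds under Strong Mixing}{}
\firstpageno{1}

\begin{document}
\title{Robustness, Regularization and Margin Bounds under Strong Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\editor{}
\maketitle

\begin{abstract}
We consider kernel classifiers trained on a stationary strongly mixing
($\alpha$-mixing) sequence, and prove a dimension-free margin bound that
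requires no mixing rate. The proof exchanges regularization for a disturbance
of the sample, once at each time scale. In terms of analysis, we find the rate
of uniform convergence for Lipschitz losses of norm-bounded linear predictors.
Under every polynomial mixing rate it is $1/\log^2 n$, up to a factor
$\log\log n$, rather than a power of $n$. In terms of algorithms, one
logarithmic regularization sequence makes the support vector machine consistent
for all strongly mixing sequences and all sufficiently rich bounded kernels,
whereas no polynomially decaying sequence does.
\end{abstract}

\section{Introduction}

Support Vector Machines \citep[SVMs;][]{Boser92,Cortes95} can be run in
infinite-dimensional feature spaces because their generalization is governed by
a norm. Given $n$ independent samples in the unit ball, the testing and training
losses of every classifier $\bw$ differ by at most about $\|\bw\|/\sqrt n$
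\citep{Bartlett02}. Such bounds extend to $\beta$-mixing time series, whose
distant blocks can be coupled with independent ones
\citep{Yu94,Mohri08,Habib26}. Under the weaker strong mixing condition of
\citet{Rosenblatt56} this coupling is unavailable \citep{Dehling83}. The uniform
bounds known to us in that setting rest on sup-norm covering or bracketing
numbers \citep[e.g.,][]{Modha96,SteinwartChristmann09}, which have no
dimension-free bound. For the SVM solution itself, \citet{SHS09} show that each
stationary ergodic process admits some consistent regularization sequence, and
that the sequence can be fixed in advance given a polynomial mixing rate. It
cannot be fixed in advance for all ergodic processes \citep{Nobel99}.

To our knowledge, two questions have remained open. Does a dimension-free margin
bound hold under strong mixing, and at what rate? And can the regularization be
chosen without knowing anything about the mixing rate?

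In this paper we answer both questions, phrasing our argument in the terms of \citet{Xu09}. They regard
the testing sample as a disturbed copy of the training sample, and show that a
norm penalty is equivalent to protection against disturbances that share one
aggregate budget. For independent data in $\mathbb{R}^d$ this bounds the
generalization gap by $\gamma+c\|\bw\|$, where $c$ is the size of the disturbance
and $\gamma$ accounts for the samples left unpaired. We obtain a bound of the same
form for strongly mixing data in a Hilbert space. Our contributions are as
follows.
\begin{itemize}
\item We prove that the gap is at most $\gamma+c\|\bw\|$ for all classifiers and
all bounded Lipschitz losses. Here $c$ is of order $(\log H)/H$, where
$H=\log n\cdot\log(1/a)$ and $a$ bounds the mixing coefficient at lag $\sqrt n$.
\item We show that $c$ cannot be of smaller order than $1/H$. Under any
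polynomial mixing rate, the optimal coefficient is thus $(\log n)^{-2+o(1)}$.
\item We show that logarithmic rates are not an artifact of uniform convergence.
Under polynomial mixing, every learning algorithm can be forced to trail the best
halfspace by order $1/\log n$, already in dimension $O(\log^2n)$.
\item We prove that the SVM with penalty $\lambda_n\|\bw\|^2$ is consistent for
every strongly mixing sequence if $\lambda_n\to0$ and
$\lambda_n\ge(\log\log n/\log n)^2$. We also construct one strongly mixing
sequence on which every polynomially decaying $\lambda_n$ fails.
\end{itemize}

\subsubsection*{Robustness and Dependence}
Strong mixing controls inner products between a vector computed from the past and
a vector computed from the future \citep{DehlingPhilipp82}. It does not directly
control a nonlinear loss of the two. This is where duality helps. A
disturbance in feature space acts on a classifier through an inner product, so a
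centered disturbance of a future block is nearly invisible from the past. Averaging
many blocks therefore replaces the disturbance by a much smaller one, and the step
can be repeated. The distinction between aggregate and box-type budgets has
an analogue here. We use many regularization coefficients at once, and the errors stay
small because the corresponding disturbances share a single budget.

Several other ingredients are borrowed. The quadratic form of the
robustness--regularization equivalence is the envelope of \citet{Moreau65}.
Interpolating toward a Hilbert norm in order to exploit a spectral gap is a theme
of \citet{Naor21}. Lifting Lipschitz losses to a polynomial kernel follows
\citet{Shalev11}, and uniform laws for martingales were developed by
\citet{Rakhlin15}. The correlation between parities and halfspaces was used by
\citet{Kalai08} for computational hardness, whereas our lower bound is
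statistical. Finally, \citet{AdamsNobel10} prove uniform convergence for any fixed
VC class under ergodic sampling, without a rate.

{\bf Structure of the Paper:} Section~\ref{sec.scales} develops the multiscale
argument, and Section~\ref{sec.kernel} derives the margin bound.
Section~\ref{sec.lower} gives the lower bounds. Consistency is treated in
Section~\ref{sec.consist}, and Section~\ref{sec.conclude} lists what remains open.

{\bf Notation:} Vectors are boldface, Hilbert spaces are real and separable, and
$C$ denotes absolute constants. For a stationary sequence
$(\bz_t)_{t\in\mathbb{Z}}$, $P$ is the law of $\bz_0$ and $P_n$ is the empirical
law of $\bz_1,\dots,\bz_n$. Testing errors refer to $P$. For two $\sigma$-fields,
$\alpha(\mathcal A,\mathcal B)$ is the supremum of $|\Pr(A\cap B)-\Pr(A)\Pr(B)|$
over $A\in\mathcal A$, $B\in\mathcal B$. We put
$\alpha(k)\triangleq\alpha(\sigma(\bz_t:t\le0),\sigma(\bz_t:t\ge k))$, and strong
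mixing means $\alpha(k)\to0$. We use two standard facts. First, the coefficient of
a tuple of independent sequences is at most the sum of their coefficients
\citep[Section~5]{Bradley05}. Second, bounded Hilbert-valued variables $U$ and $V$,
measurable with respect to $\mathcal A$ and $\mathcal B$, satisfy
\begin{equation}\label{eq.cov}
|\E\ip UV-\ip{\E U}{\E V}|\le10\,\alpha(\mathcal A,\mathcal B)\,
\|U\|_\infty\|V\|_\infty ,
\end{equation}
a consequence of Grothendieck's inequality \citep{DehlingPhilipp82}.

\section{Disturbance and Regularization across Time Scales}\label{sec.scales}

Let $S$ be a Borel subset of the unit ball of a Hilbert space. Let $G$ be a closed,
convex, symmetric set of vectors of norm at most $R$, with $|\ip\bg\bxi|\le1$ for
all $\bg\in G$ and $\bxi\in S$. Define the seminorm
$N(\bmu)\triangleq\sup_{\bg\in G}\ip\bg\bmu$. When $\bmu$ is the difference between
a training mean and a testing mean, $N(\bmu)$ is the largest generalization gap.
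The first lemma says that disturbing the sample is the same as regularizing $\bg$,
and that the disturbances at all scales obey one aggregate constraint.

\begin{lemma}\label{lem.equiv}
For every $c>0$ and every $\bmu$,
\begin{equation}\label{eq.equiv}
N_c(\bmu)\triangleq\min_{\bdel}\Big\{N(\bmu-\bdel)+\frac{\|\bdel\|^2}{2c^2}\Big\}
=\max_{\bg\in G}\Big\{\ip\bg\bmu-\frac{c^2}{2}\|\bg\|^2\Big\}.
\end{equation}
The minimizer $\bdel_c(\bmu)$ is continuous and odd in $\bmu$. For $0<\rho\le1/2$,
\begin{equation}\label{eq.budget}
\sum_{i\in\mathbb{Z}}\rho^{-2i}\|\bdel_{\rho^i}(\bmu)\|^2\le3N(\bmu).
\end{equation}
\end{lemma}
\begin{proof}
Since $\ip\bg\bdel\le\|\bdel\|^2/(2c^2)+c^2\|\bg\|^2/2$, the minimum is at least the
maximum. Let $\bg_c$ be the projection of $\bmu/c^2$ onto $G$, and let
$\bdel_c=c^2\bg_c$. The projection satisfies $\ip{\bg-\bg_c}{\bmu-\bdel_c}\le0$ for
all $\bg\in G$. Hence $N(\bmu-\bdel_c)=\ip{\bg_c}{\bmu-\bdel_c}$, and the two
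objectives agree at this pair. Projection onto $G$ is continuous and odd.

Using $\bg_c$ in the maximum that defines $N_{\rho c}$ gives
\[
N_{\rho c}(\bmu)-N_c(\bmu)\ge\tfrac12(1-\rho^2)c^2\|\bg_c\|^2
\ge\tfrac38\|\bdel_c\|^2/c^2 .
\]
Sum over $c=\rho^i$ and use $0\le N_c\le N$.
\end{proof}

\begin{definition}
The {\em martingale constant} $\eta_M$ of $(G,S)$ is the supremum of
\[
\E\,N\Big(\frac1M\sum_{b=1}^M\big(\bxi_b-\E[\bxi_b|\cF_{b-1}]\big)\Big)
\]
over all filtrations $(\cF_b)$ and all adapted $S$-valued sequences $(\bxi_b)$.
\end{definition}

\begin{theorem}\label{thm.core}
Let $(\bxi_t)$ be stationary and $S$-valued, with $\alpha(1)\le a$ for some
$a\in(0,1/8]$. Let $J\ge2$ be even and suppose that $R\le a^{-J/12}$. Then for every
integer $M\ge2$,
\[
\E\,N\Big(M^{-J}\sum_{t=1}^{M^J}\bxi_t-\E\bxi_0\Big)\le122\,a^{1/3}+2J\eta_M .
\]
\end{theorem}
\begin{proof}
Let the testing sequence $(\bxi_t')$ be an independent copy of $(\bxi_t)$. The
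sequence of pairs has $\alpha(1)\le2a$. Put $\rho=a^{1/3}$ and
\[
\bmu_j\triangleq M^{-j}\sum_{t=1}^{M^j}(\bxi_t-\bxi_t'),\qquad
F_j(i)\triangleq\E N_{\rho^i}(\bmu_j).
\]
By Jensen's inequality it suffices to bound $\E N(\bmu_J)$.

\noindent Step 1: We show that there are numbers $e_j(i)\ge0$ with
\begin{equation}\label{eq.rec}
F_{j+1}(i+1)\le F_j(i)+2\eta_M+e_j(i).
\end{equation}
Split the first $M^{j+1}$ times into $M$ consecutive blocks of equal length. Then
$\bmu_{j+1}=M^{-1}\sum_b\bmu^b$, where each block mean $\bmu^b$ has the law of
$\bmu_j$. Let $\E_b$ denote conditional expectation given both sequences on the
blocks $1,\dots,b-1$. For $c=\rho^i$, disturb the long block by
\[
\bdel\triangleq\frac1M\sum_{b=1}^M\E_b\,\bdel_c(\bmu^b).
\]
Then
\[
\bmu_{j+1}-\bdel=\frac1M\sum_b(\bmu^b-\E_b\bmu^b)
+\frac1M\sum_b\E_b\big[\bmu^b-\bdel_c(\bmu^b)\big].
\]
The first term is an average, over positions within a block, of differences of two
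martingale averages of the kind that define $\eta_M$. Its expected seminorm is
therefore at most $2\eta_M$. By Jensen's inequality, that of the second term is at
most $F_j(i)$. Inserting $\bdel$ in the minimum that defines
$N_{\rho c}(\bmu_{j+1})$ proves~(\ref{eq.rec}), with
\[
e_j(i)\triangleq\frac1{2\rho^2M}\sum_b
\E\big\|\E_b\,\rho^{-i}\bdel_{\rho^i}(\bmu^b)\big\|^2 .
\]

\noindent Step 2: We show that $\sum_ie_j(i)\le60\rho$. Collect the disturbances of
block $b$ in one vector
$V^b=(\rho^{-i}\bdel_{\rho^i}(\bmu^b))_{i\in\mathbb{Z}}$ of the Hilbert direct sum.
Since $N(\bmu^b)\le2$, Inequality~(\ref{eq.budget}) gives $\|V^b\|^2\le6$. Exchanging
the training and testing sequences changes the sign of $V^b$, so $\E V^b=0$.
By~(\ref{eq.cov}),
\[
\E\|\E_bV^b\|^2=\E\ip{\E_bV^b}{V^b}\le10\cdot2a\cdot6 .
\]
Thus $\sum_ie_j(i)\le60a/\rho^2=60\rho$.

\noindent Step 3: Let $-J/2\le i\le-1$. Taking $\bdel=\mathbf0$ in~(\ref{eq.equiv})
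gives $F_0(i)\le2\rho^2\le\rho$. The regularized side of~(\ref{eq.equiv}) gives
\[
\E N(\bmu_J)\le F_J(i+J)+\rho^JR^2/2\le F_J(i+J)+\rho ,
\]
because $R^2\le\rho^{-J/2}$. Iterating~(\ref{eq.rec}), we obtain
\[
\E N(\bmu_J)\le2\rho+2J\eta_M+\sum_{j=0}^{J-1}e_j(i+j).
\]
Now average over the $J/2$ values of $i$. By Step 2, the last sum averages to at
most $120\rho$.
\end{proof}

A separate bound on each $e_j(i)$ would have left an error of order $Ja^{1/3}$, which
is useless when mixing is slow. The aggregate constraint removes the factor $J$.

\section{Kernelized Margin Bounds}\label{sec.kernel}

Let $\Phi$ be a measurable feature map into the unit ball of a Hilbert space $\cH$. A
labeled sample $(\bx,y)$ is represented by $\bz=y\Phi(\bx)$, so that $\ip\bw\bz$ is its
margin. We abbreviate the function $\bz\mapsto\phi(\ip\bw\bz)$ by $\phi_\bw$.

\begin{theorem}\label{thm.margin}
Let $(\bz_t)$ be stationary in the unit ball of $\cH$, and let $n\ge3$. Suppose that
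$\alpha(\lfloor\sqrt n\rfloor)\le a$, where $\exp(-n^{1/200})\le a\le1/e$, and put
$H\triangleq\log n\cdot\log(1/a)$. There is a random variable $\gamma_n\ge0$ such that:
\begin{enumerate}
\item $\E\gamma_n\le C(a^{1/3}+1/H)$;
\item for all $\bw\in\cH$ and all $1$-Lipschitz $\phi:\mathbb{R}\to[-1,1]$,
\[
|P\phi_\bw-P_n\phi_\bw|\le\gamma_n+C\,\frac{\log H}{H}\,\|\bw\| .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume that $n$ and $1/a$ exceed large absolute constants, since otherwise
$\gamma_n=2$ will do. Set
\[
M=\lceil H^{20}\rceil,\qquad J=2\Big\lfloor\frac{\log n}{8\log M}\Big\rfloor,\qquad
K=\Big\lfloor\frac{J\log(1/a)}{48}\Big\rfloor .
\]
Then $2\le J\le H$, $M^J\le n^{1/4}$ and $H/(C\log H)\le K\le H$.

\noindent Step 1: We lift the samples by
$\Psi(\bz)=(K+1)^{-1/2}(\bz^{\otimes l})_{l=0}^K$, and let $S$ be the image of the
unit ball. Call $(Q,\bu)$ admissible if $\|\bu\|\le1$ and $Q(s)=\sum_{l\le K}q_ls^l$
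is bounded by $1$ on $[-1,1]$. Then
\[
Q(\ip\bu\bz)=\ip{\bg}{\Psi(\bz)},\qquad
\bg=(K+1)^{1/2}(q_l\bu^{\otimes l})_{l=0}^K .
\]
Let $G$ be the closed convex hull of these vectors. The Chebyshev coefficients of $Q$
have modulus at most $2$, and the coefficients of the $l$-th Chebyshev polynomial have
absolute sum at most $3^l$. Hence $\sum_l|q_l|\le3^{K+1}$, and we may take
$R=e^{4K}\le a^{-J/12}$. By Markov's polynomial inequality, $Q$ is $K^2$-Lipschitz on
$[-1,1]$. Lemma~\ref{lem.mart} in the appendix then gives
$J\eta_M\le CJK^2M^{-1/5}\le C/H$.

\noindent Step 2: Define $\gamma_n\triangleq2\sup|PQ_\bu-P_nQ_\bu|$, the supremum being
over admissible pairs. Split $\{1,\dots,n\}$ into residue classes modulo
$\lfloor\sqrt n\rfloor$, and cut each class into runs of $M^J$ consecutive members. At
most $n^{3/4}$ times are left over. Theorem~\ref{thm.core} applies to each run, so
\[
\E\gamma_n\le2\big(122a^{1/3}+2J\eta_M+2n^{-1/4}\big)\le C(a^{1/3}+1/H).
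\]

\noindent Step 3: Let $\bw\ne\mathbf0$, and let $Q$ be the best uniform approximation of
degree at most $K$ to $s\mapsto\phi(\|\bw\|s)$ on $[-1,1]$. Jackson's theorem
\citep[see][]{Cheney66} bounds the error by $\pi\|\bw\|/(2K+2)\le2\|\bw\|/K$. The error
is also at most $1$, so $(Q/2,\bw/\|\bw\|)$ is admissible. Therefore
$|P\phi_\bw-P_n\phi_\bw|\le\gamma_n+4\|\bw\|/K$.
\end{proof}

With the ramp loss as $\phi$, this is a margin bound of the usual form: for all $\bw$,
\[
P\{\ip\bw\bz\le0\}\le P_n\{\ip\bw\bz<1\}+\gamma_n+C\|\bw\|(\log H)/H .
\]

\section{Lower Bounds}\label{sec.lower}

We now show that the logarithmic scale of Theorem~\ref{thm.margin} is the right one.

\begin{theorem}\label{thm.lower}
Let $n$ exceed an absolute constant and let $0<a\le1/\log n$. There are a dimension
$D\le C\log n\cdot\log(1/a)$ and a stationary sequence $(\bx_t)$ in $\{0,1\}^D$ with
\[
\alpha(k)\le a^{\max\{1,\,k/(32n)\}}\qquad(k\ge1),
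\]
such that $\bz_t=\bx_t/\sqrt D$ has the following properties.
\begin{enumerate}
\item Let $\phi(s)$ be the distance from $s$ to the nearest even integer. With
probability at least $1-a$, some $\bw$ with $\|\bw\|\le D$ has $P_n\phi_\bw=0$ and
$P\phi_\bw\ge2/5$.
\item For every learning algorithm there is a labeling $y_t=y(\bx_t)$ for which its
expected testing error, after $n$ samples, exceeds that of some affine halfspace by at
least $1/(4\sqrt D)$. The boundary of this halfspace is at distance at least $1/(2D)$
from every possible value of $\bz_t$.
\end{enumerate}
\end{theorem}
\begin{proof}
The idea is to make the whole sample satisfy a parity constraint, and to hide it among
constraints with shorter lives. Only the span of the current constraints is visible.
The past can sort this span by birth and the future can sort it by death, and we
arrange for the two orders to be very different.

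Fix integers $m$ and $J$, and put $L=m(J+1)$ and $D=2L$. For each level
$j=0,\dots,J$, take an independent Poisson process on $\mathbb{R}$ of rate
$m2^{-j-3}$. Each point gives birth to a {\em constraint}, which dies at the $m$-th
subsequent point of the same level. Thus $L$ constraints are alive at any time. Each
constraint $p$ carries an independent uniform vector $\bv_p\in\mathbb{F}_2^D$. Let
$V_t$ be the span of the vectors alive at time $t$. Given all this, draw the $\bx_t$,
$t\in\mathbb{Z}$, independently and uniformly from $V_t^\perp$. The law of $\bx_t$ is
invariant under invertible linear maps and gives mass at most $2^{-L}$ to $\mathbf0$.
It is therefore within $2^{-L}$ of uniform in total variation.

Call the Poisson points {\em regular} if every level $j$ has at most $m$ points in
$(-2^{j+1},2^{j+1})$, and at least $m/16$ points in each of $(-2^j,0)$ and $(0,2^j)$.
The corresponding means are $m/2$ and $m/8$. By Chernoff's bounds, regularity fails with
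probability at most $3(J+1)e^{-m/64}$. We need the following lemma.

\begin{lemma}\label{lem.mix}
Let $\epsilon\triangleq4L^2e^{-m/64}$. Then
$\alpha(k)\le\epsilon^{\max\{1,\,k2^{-J-4}\}}$ for all $k\ge1$.
\end{lemma}
\begin{proof}
Let $A$ be an event determined by $(\bx_t)_{t\le0}$, and $B$ one determined by
$(\bx_t)_{t\ge k}$. Given the Poisson points, the probability of $A$ depends only on the
points up to time $0$, and that of $B$ only on the points after time $k$. These two
conditional probabilities are independent. It therefore suffices to bound the expected
conditional covariance of $A$ and $B$.

This covariance vanishes unless some constraint is alive at both $0$ and $k$, which
requires a level with fewer than $m$ points in $(0,k]$. For $k\ge2^{J+4}$ this has
probability at most $(J+1)\exp(-mk2^{-J-6})$, and the claim follows. As $\alpha(k)$ is
non-increasing, only $k=1$ remains.

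Fix regular points. Let $\mathcal C^-$ and $\mathcal C^+$ be the sets of constraints
alive at times $0$ and $1$. Let $f$ be the conditional probability of $A$ given
$(\bv_p)_{p\in\mathcal C^-}$, and $g$ that of $B$ given $(\bv_p)_{p\in\mathcal C^+}$. All
other randomness affects at most one of the two events. By Parseval's identity the
conditional covariance is
\begin{equation}\label{eq.fourier}
\sum_{\Xi\ne0}\hat f(\Xi)\hat g(\Xi),
\end{equation}
where the frequency $\Xi$ has a coordinate $\Xi_p\in\mathbb{F}_2^D$ for each
$p\in\mathcal C^-\cup\mathcal C^+$. Only frequencies supported in
$\mathcal C^-\cap\mathcal C^+$ contribute.

If $o,p\in\mathcal C^-$ and $o$ was born before $p$, then replacing $\bv_p$ by
$\bv_p+\bv_o$ changes no $V_t$ with $t\le0$. Hence $\hat f$ is invariant under
$\Xi_o\mapsto\Xi_o+\Xi_p$. Likewise, if $o,q\in\mathcal C^+$ and $o$ dies after $q$, then
$\hat g$ is invariant under $\Xi_o\mapsto\Xi_o+\Xi_q$.

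Let $\mathcal S_{p,q}$ consist of the nonzero frequencies supported in
$\mathcal C^-\cap\mathcal C^+$ in whose support $p$ is the last to be born and $q$ is the
first to die. Put
\begin{align*}
O^-&=\{o\in\mathcal C^-: o\text{ is born before }p\text{ and dies before }q\},\\
O^+&=\{o\in\mathcal C^+: o\text{ is born after }p\text{ and dies after }q\}.
\end{align*}
Every $\Xi\in\mathcal S_{p,q}$ vanishes on $O^-$. Adding $\Xi_p\ne0$ to any subset of
these coordinates produces $2^{|O^-|}$ frequencies with the same value of $\hat f$, and
different $\Xi$ produce disjoint families. The same holds for $\hat g$ and $O^+$.
Consequently
\begin{equation}\label{eq.orbit}
\sum_{\mathcal S_{p,q}}\hat f^2\le2^{-|O^-|},\qquad
\sum_{\mathcal S_{p,q}}\hat g^2\le2^{-|O^+|}.
\end{equation}

We claim that $|O^-|+|O^+|\ge m/16$ if $\mathcal S_{p,q}$ is not empty. Let $I=(s,s')$
run from the birth of $p$ to the death of $q$. Then $s\le0$, $s'>1$, and $p$ is alive
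throughout $I$. Let $i=\lfloor\log_2\max(-s,s')\rfloor$. Choose $j=i$ if $i\le J$, and
otherwise let $j$ be the level of $p$. In either case level $j$ has at most $m$ points in
$I$. It has at least $m/16$, because $I$ contains $(-2^j,0)$ or $(0,2^j)$. No constraint
of level $j$ is both born and killed inside $I$, since that would require $m+1$ points.
So each point of level $j$ in $(0,s')$ kills a member of $O^-$, and each one in $(s,0)$
gives birth to a member of $O^+$. This proves the claim.

There are at most $L^2$ pairs $(p,q)$. By~(\ref{eq.orbit}) and the Cauchy--Schwarz
inequality, the sum~(\ref{eq.fourier}) has modulus at most $L^22^{-m/32}$. Adding the
probability of irregular points gives $\alpha(1)\le\epsilon$.
\end{proof}

We return to the theorem. Take $J=\lceil\log_2n\rceil$ and
$m=\lceil C\log(1/a)\rceil$. Since $L\le3m/a$, a large enough $C$ gives
$\epsilon\le a^2$. The bounds on $D$ and $\alpha(k)$ follow.

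For regular points, at least $m/16$ constraints of level $J$ are born in $(-2^J,0)$, and
all of them survive beyond time $n$. Their vectors are linearly independent except with
probability $2^{-L}$. Hence, with probability at least $1-\epsilon$, the annihilator
$U\subseteq\mathbb{F}_2^D$ of $\bx_1,\dots,\bx_n$ has dimension at least $m/16$. Take a
nonzero $\bv\in U$, view it in $\{0,1\}^D$, and put $\bw=\sqrt D\,\bv$. The integer
$\ip\bw\bz=\ip\bv\bx$ is even on the whole sample, and it is odd with $P$-probability at
least $1/2-2^{-L}$. This proves the first property.

For the second, draw $\bv$ uniformly from $\mathbb{F}_2^D$ and let
$y(\bx)=(-1)^{\ip\bv\bx}$. Given the inputs and the internal randomness of the algorithm,
its output $h:\{0,1\}^D\to\{-1,1\}$ depends only on the coset $\bv+U$. By Parseval's
identity, the average of $\hat h$ over this coset is at most $|U|^{-1/2}$. The expected
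error, averaged over $\bv$, is thus at least $1/2-C\epsilon$. The same bound, with a
larger $C$, holds for some fixed $\bv\ne\mathbf0$.

Let $d\le D$ be the number of ones in this $\bv$, and let $l=\lfloor(d-1)/2\rfloor$. Since
$\sum_{i\le l}(-1)^i\binom di=(-1)^l\binom{d-1}{l}$, the classifier
$(-1)^l\,\mathrm{sgn}(l+\frac12-\ip\bv\bx)$ has correlation
$2^{1-d}\binom{d-1}{l}\ge(2d)^{-1/2}$ with $y$ under the uniform law. Its error is at most
$1/2-1/(3\sqrt D)+2^{-L}$, and it has the stated margin. Finally,
$\epsilon\le a^2\le Ca/\sqrt D$, so the error terms are negligible for large $n$.
\end{proof}

The two theorems can be summarized in terms of disturbance. Define
\[
\kappa_n\triangleq\sup\big\{|P\phi_\bw-P_n\phi_\bw|:\ \|\bw\|\le1,\
\phi\text{ is $1$-Lipschitz}\big\}.
\]
By Kantorovich--Rubinstein duality, $\kappa_n$ is the least average disturbance that
suffices, for each classifier, to turn the distribution of its training margins into that
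of its testing margins. For independent samples, $\E\kappa_n=O(n^{-1/2})$
\citep{Boedihardjo24}.

\begin{corollary}\label{cor.poly}
Fix $r>0$. There are constants $c_r,C_r>0$ such that, for all large $n$,
\[
\frac{c_r}{\log^2n}\le\sup\E\kappa_n\le\frac{C_r\log\log n}{\log^2n},
\]
where the supremum is over stationary sequences in the unit ball of $\ell_2$ with
$\alpha(k)\le k^{-r}$ for all $k$.
\end{corollary}
\begin{proof}
For the upper bound, normalize $\phi(0)=0$, extend $\phi$ by constants outside $[-1,1]$,
and apply Theorem~\ref{thm.margin} with $a=\lfloor\sqrt n\rfloor^{-r}$. For the lower
bound, apply Theorem~\ref{thm.lower} with $a=(32n)^{-r}$, which gives
$\alpha(k)\le k^{-r}$ for all $k$. Then use the classifier $\bw/D$ and the loss
$\phi(Ds)/D$.
\end{proof}

With the same choice of $a$, the second part of Theorem~\ref{thm.lower} gives an excess
error of order $1/\log n$ in dimension $O(\log^2n)$, for every algorithm.

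\begin{remark}{\rm
The method also applies to the law of large numbers in the maximum norm
\citep[cf.][]{Hill25}. Consider vectors in $[-1,1]^d$ with $\alpha(k)\le k^{-r}$. Scale
them by $d^{-1/2}$ and let $G$ be the $\ell_1$-ball of radius $\sqrt d$. Then $R=\sqrt d$,
and $\eta_M\le C\sqrt{\log(2d)/M}$ by Azuma's inequality. With $M$ and $J$ as in
Theorem~\ref{thm.margin}, the largest expected deviation of the coordinate means, with the
maximum taken inside the expectation, tends to zero if
$\log d\le c_r\log^2n/\log\log n$. The $2^D$ parities of Theorem~\ref{thm.lower} show that
this fails for some $d$ with $\log d\le C_r\log^2n$.}
\end{remark}

\section{Consistency under Strong Mixing}\label{sec.consist}

We now consider the kernelized SVM without offset,
\[
\bw_n\triangleq\arg\min_{\bw\in\cH}\Big\{\lambda_n\|\bw\|^2+
\frac1n\sum_{t=1}^n\max\big[1-\ip\bw{\bz_t},0\big]\Big\}.
\]
Let $\mathcal R(\bw)$ be the expected hinge loss. We call the kernel {\em rich} for the
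data distribution if $\inf_\bw\mathcal R(\bw)$ equals the smallest expected hinge loss of
a measurable function. Universal kernels on compact metric spaces are rich for every
distribution.

\begin{theorem}\label{thm.consist}
Suppose that $\lambda_n\to0$ and $\lambda_n\ge(\log\log n/\log n)^2$ for large $n$. For
every stationary strongly mixing sequence $(\bx_t,y_t)$, and every rich kernel with a
feature map as in Section~\ref{sec.kernel}, the expected testing error of $\bw_n$
converges to the Bayes risk.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm.margin} with $a=\max\{\alpha(\lfloor\sqrt n\rfloor),1/n\}$. Since
$a\to0$, we have $\E\gamma_n\to0$, and $c_n\triangleq C(\log H)/H$ is
$o(\log\log n/\log n)$. Let $\psi$ be the hinge loss truncated at $2$. The theorem applies
to $\psi-1$. Using $c_n\|\bw\|\le\lambda_n\|\bw\|^2+c_n^2/(4\lambda_n)$ and the optimality
of $\bw_n$, we get, for every fixed $\bw$,
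\[
\E\,P\psi_{\bw_n}\le\E\gamma_n+\frac{c_n^2}{4\lambda_n}+\lambda_n\|\bw\|^2+\mathcal R(\bw).
\]
Hence $\limsup_n\E P\psi_{\bw_n}\le\inf_\bw\mathcal R(\bw)$. Now $P\psi_{\bw_n}$ is the
hinge risk of the decision function clipped to $[-1,1]$, which makes the same predictions.
The excess classification error of a function is at most its excess hinge risk
\citep{Zhang04}, and the theorem follows.
\end{proof}

For independent samples, $\lambda_n\to0$ and $n\lambda_n\to\infty$ would be enough. The
next theorem shows that no negative power of $n$ can be used in
Theorem~\ref{thm.consist}.

\begin{theorem}\label{thm.fail}
There is a stationary strongly mixing sequence $(\bx_t,y_t)$, with $\bx_t$ in the unit ball
of $\ell_2$, such that the following holds for the linear kernel.
\begin{enumerate}
\item $\inf_\bw\mathcal R(\bw)=0$. In particular the kernel is rich and the Bayes risk is zero.
\item If $0<\lambda_n\le\exp(-(\log n)^\beta)$ for some $\beta>1/2$ and all large $n$, then
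for infinitely many $n$ the testing error of $\bw_n$ is at least $1/10$ with probability at
least $1/10$.
\end{enumerate}
\end{theorem}
\begin{proof}
A hidden parity yields a classifier of norm $n^{o(1)}$ that fits the sample and errs on a
constant fraction of the population. We use a short burst of samples to steer the SVM
toward it.

\noindent Step 1: {\em One component.} Take the construction of Theorem~\ref{thm.lower} with
$J$ large, $m=2\lceil200\log J\rceil$, $n=2^J$ and $\ell=\lceil n/m\rceil$. At the points of
a further independent Poisson process of rate $1/n$, {\em announce} the vector of the
$(m/2)$-th oldest living constraint of level $J$. Let $B_t$ be the last vector announced in
$(t-\ell,t]$, or a blank if there is none. We claim that $(\bx_t,B_t)$ is strongly mixing,
with $\alpha(1)\le C/m$.

Condition on all Poisson points, as in Lemma~\ref{lem.mix}. For $k>\ell$, the conditional
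probabilities of a past and a future event depend on disjoint stretches of time. Their
conditional covariance vanishes unless a constraint is alive at both $0$ and $k-\ell$.
Hence $\alpha(k)\to0$.

For $k=1$, let the future ignore announcements made up to time $1$. This changes it with
probability at most $\ell/n\le2/m$, and makes the two conditional probabilities independent
again. Let $\mathcal A^-$ be the members of $\mathcal C^-$ announced by time $0$, let
$\mathcal A^+$ be the members of $\mathcal C^+$ announced after time $1$, and put
$\mathcal A=\mathcal A^-\cup\mathcal A^+$. Announcements occur at $8/m$ times the rate of
level $J$, so $\E|\mathcal A|\le16$. A constraint holds the announced rank only between two
consecutive points of level $J$, so $\Pr(\mathcal A^-\cap\mathcal A^+\ne\emptyset)\le8/m$.
Outside an event of probability $C/m$, therefore, the points are regular,
$|\mathcal A|\le m/32$, and $\mathcal A^-$ and $\mathcal A^+$ are disjoint.

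Consider first the frequencies in~(\ref{eq.fourier}) whose support is not contained in
$\mathcal A$. Define $p$, $q$ and $O^\pm$ using only constraints outside $\mathcal A$. The
invariances persist, since $\bv_p$ and $\bv_q$ are not announced, and now
$|O^-|+|O^+|\ge m/32$. These frequencies contribute at most $L^22^{-m/64}$.

Next consider frequencies supported in $\mathcal A\cap\mathcal C^-\cap\mathcal C^+$ with
$\Xi_p\ne0$ for a given $p\in\mathcal A^+$. When $p$ is announced, it has $m/2-1$ older
living constraints on its level. They all belong to $\mathcal C^-$, and at least $m/4$ of
them lie outside $\mathcal A$. Since $p\notin\mathcal A^-$, we may add $\Xi_p$ to any of
those coordinates without changing $\hat f$. As in~(\ref{eq.orbit}), the sum of
$|\hat f\hat g|$ over these frequencies is at most $2^{-m/8}$. For $p\in\mathcal A^-$, use
$\hat g$ and the $m/2$ younger constraints instead. The total is at most
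$L^22^{-m/64}+L2^{-m/8}\le C/m$, which proves the claim.

\noindent Step 2: {\em A bad classifier.} For $\bv\in\{0,1\}^D$ with $|\bv|$ ones, let
\[
Q^\bv(\bx)\triangleq\prod_{l\text{ odd},\ |l-|\bv|/2|\le\sqrt D}(\ip\bv\bx-l)^2 .
\]
Then $Q^\bv(\bx)\ge1$ whenever $\ip\bv\bx$ is even. If $\bv\ne\mathbf0$, Chebyshev's
inequality shows that $Q^\bv$ vanishes on a testing input with probability at least
$1/2-1/4-2^{-L}\ge1/5$. Let $\Psi(\bx)$ list all monomials of degree at most $2\sqrt D+2$,
followed by one extra coordinate equal to $1$, all divided by the square root of the number
of coordinates. Both this number and the absolute sum of the coefficients of $Q^\bv$ are at
most $\exp(C\sqrt D\log D)$.

\noindent Step 3: {\em The process.} Take independent components $(\bx^i_t,B^i_t)$, $i\ge1$,
with parameters $J_i,m_i,n_i,\ell_i,D_i$. Their maps $\Psi_i$ take values in mutually
orthogonal spaces $\cH_i$, and $\mathbf e_i\in\cH_i$ denotes the extra coordinate. Let
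$\mathbf e_0$ be a unit vector orthogonal to all $\cH_i$. For a number $T_i\ge1$ chosen
below, let $\bW_{i,\bv}\in\cH_i$ be the coefficient vector with
\[
\ip{\bW_{i,\bv}}{2^{-i-1}\Psi_i(\bx)}=T_i\,(Q^\bv(\bx)-1),
\]
the term $-T_i$ being carried by $\mathbf e_i$. Thus $\ip{\bW_{i,\bv}}{\mathbf e_i}\le-1$.

Call time $t$ {\em ordinary} if every $B^i_t$ is blank, and in that case put
$\bz_t=\mathbf e_0/2+\sum_i2^{-i-1}\Psi_i(\bx^i_t)$. Otherwise take the largest $i$ for which
$\bv=B^i_t$ is not blank, and let $\bz_t$ be the {\em burst sample}
$\bW_{i,\bv}/\|\bW_{i,\bv}\|^2$ of component $i$. The labels $y_t$ are independent random
signs, and the inputs are $y_t\bz_t$.

The parameters are chosen inductively. Given the components before $i$, fix
$\bu_i\in\mathrm{span}(\mathbf e_0,\dots,\mathbf e_{i-1})$ with margin at least $1$ on all
their burst samples and on all ordinary samples. Large negative coefficients on
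$\mathbf e_1,\dots,\mathbf e_{i-1}$ and a larger positive one on $\mathbf e_0$ achieve this.
Put $T_i=\|\bu_i\|+1$. Since $D_i\le CJ_i\log J_i$, we can then take $J_i$ so large that
\[
m_i\ge2^{i+3},\qquad n_i\ge2^in_{i-1}\quad(n_0=1),\qquad
\max_\bv\log\|\bW_{i,\bv}\|\le\sqrt{J_i}\,\log^2J_i .
\]
Now $\sum_i\ell_i/n_i\le1/2$. So the largest $i$ above exists almost surely, and a time is
ordinary with probability at least $1/2$. The mixing coefficient of the process is at most
the sum of those of the components, which tends to zero by Step 1 and dominated convergence.
Also $\mathcal R(\bu_i)\le\sum_{j\ge i}\ell_j/n_j\to0$, which is the first assertion.

\noindent Step 4: {\em Failure at $n=n_i$.} Consider the event that:
\begin{itemize}
\item component $i$ makes exactly one announcement in $(-\ell_i,n]$, at a time in $(0,n/2]$,
and the announced vector $\bv$ is nonzero;
\item its level $J_i$ has fewer than $m_i/2$ points in $[0,n]$ (the mean is $m_i/8$);
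\item no component $j>i$ makes an announcement in $(-\ell_j,n]$.
\end{itemize}
The probability of this event tends to $1/(2e)>1/10$. On it, the announced constraint is
alive throughout $[1,n]$. With $\bW=\bW_{i,\bv}$, the classifier $\bu_i+\bW$ therefore has
zero training hinge loss. The sample contains $\ell_i\ge n/m_i$ copies of $\bW/\|\bW\|^2$,
and $\bu_i\perp\bW$, so
\[
\lambda_n\|\bw_n\|^2+\frac1{m_i}\max\Big[1-\frac{\ip{\bw_n}{\bW}}{\|\bW\|^2},0\Big]
\le\lambda_n\big(\|\bu_i\|^2+\|\bW\|^2\big).
\]
Since $\beta>1/2$, we have $1/m_i\ge2\lambda_n\|\bW\|^2$ for large $i$. The second term on the
left is then at least $2\lambda_n(\|\bW\|^2-\ip{\bw_n}\bW)$, and rearranging gives
$\|\bw_n-\bW\|\le\|\bu_i\|$. An ordinary testing sample with $Q^\bv(\bx^i)=0$ consequently has
margin at most $-T_i+\|\bu_i\|<0$. The announcement times are independent of $\bx^i$, so such
samples have probability at least $\frac12\cdot\frac15$.
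\end{proof}

\section{Concluding Remarks}\label{sec.conclude}

Norm-based bounds survive strong mixing, with no condition on the dimension or on the mixing
rate, because regularization can be traded for a disturbance that mixing then shrinks. Under
polynomial mixing the resulting rate is logarithmic, and it is optimal up to a factor
$\log\log n$.

Three quantitative questions remain. We do not know whether that factor in
Corollary~\ref{cor.poly} is needed. Theorems~\ref{thm.consist} and~\ref{thm.fail} do not
cover regularization sequences between $(\log n)^{-2+o(1)}$ and $\exp(-(\log n)^{1/2+o(1)})$.
Finally, when $\alpha(k)$ decays like $\exp(-k^\theta)$, our upper and lower bounds are both
polynomial in $n$, but their exponents differ.

\appendix
\section*{Appendix A.}
Here we bound the martingale constant used in Theorem~\ref{thm.margin}. A crude estimate is
enough. The proof counts experts in the manner of \citet{BenDavid09}; see \citet{Rakhlin15}
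for the general theory.

\begin{lemma}\label{lem.mart}
Let $\bz_1,\dots,\bz_M$ lie in the unit ball of $\cH$ and be adapted to $(\cF_b)$, and let
$\nu_b$ be the conditional law of $\bz_b$ given $\cF_{b-1}$. For $\Lambda\ge1$,
\[
\E\sup_{\psi,\bu}\frac1M\sum_{b=1}^M\big(\psi_\bu(\bz_b)-\nu_b\psi_\bu\big)
\le C\Lambda M^{-1/5},
\]
where $\|\bu\|\le1$ and $\psi:[-1,1]\to[-1,1]$ is $\Lambda$-Lipschitz.
\end{lemma}
\begin{proof}
Using fresh independent randomness, draw $\bz_b'$ from $\nu_b$, and add this randomness to the
filtration at time $b$. By Jensen's inequality we may replace $\nu_b\psi_\bu$ by
$\psi_\bu(\bz_b')$. Put $\tau=M^{-1/5}$, and extend each $\psi$ by constants outside $[-1,1]$.

Given $\bu$, start from $\bu_1=\mathbf0$. If $|\ip{\bu-\bu_b}{\bz}|>\tau$ for some
$\bz\in\{\bz_b,\bz_b'\}$, let $\bu_{b+1}=\bu_b\pm\tau\bz$, with the sign of that inner
product. Otherwise let $\bu_{b+1}=\bu_b$. Each update reduces $\|\bu-\bu_b\|^2$ by at least
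$\tau^2$, so there are at most $\tau^{-2}$ updates. An update is specified by its time, its
sign and the choice between $\bz_b$ and $\bz_b'$. There are thus at most
$(4M+1)^{\tau^{-2}}$ lists of updates, and each fixed list defines a predictable sequence
$(\bu_b)$. The functions $\psi$ have a sup-norm $\Lambda\tau$-net of size $e^{C/\tau}$.

Replacing $\bu$ by $\bu_b$, and $\psi$ by a member of the net, changes the average by at most
$4\Lambda\tau+4/(\tau^2M)$. For a fixed list and a fixed member $\psi$ of the net, the terms
$\psi(\ip{\bu_b}{\bz_b})-\psi(\ip{\bu_b}{\bz_b'})$ are martingale differences bounded by $2$.
By Azuma's inequality, the expected maximum of their averages is at most
$C\sqrt{\log(4M+1)/(\tau^2M)}$. Each of the three terms is at most $C\Lambda M^{-1/5}$.
\end{proof}

\end{document}
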